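# Learning Latent Tree Graphical Models of Arbitrary Depth and Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a discrete latent tree model from samples of its observed variables. Beyond two states, the known polynomial-time algorithms need rank conditions, and they need each hidden variable to be noticeably correlated with a few observed ones. In the worst case the problem is as hard as learning parity with noise. We prove that hard models are exceptional at every depth. For any fixed bound on the alphabets, one polynomial-time algorithm learns every latent tree model in total variation after an inverse-polynomial random perturbation of its parameters. The tree is unknown, the alphabets may differ from node to node, and no lower bound on any correlation is assumed. The algorithm, *block grouping*, runs a Chow–Liu procedure on groups of variables and learns nonlinear summaries of entire subtrees. When the alphabets are equal, it also recovers the tree exactly, in time polynomial in the inverse of the weakest dependence across an edge. Nonsingularity cannot replace the perturbation: with four states, any vanishing lower bound on the edge determinants leaves the problem as hard as noisy parity.

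**Keywords:** Graphical Models, Hidden Variables, Latent Tree Models, Structure Learning, Smoothed Analysis

## 1. Introduction

A latent tree model explains the dependence among $m$ observed variables by a tree of hidden ones. Choi, Tan, Anandkumar and Willsky (2011) showed that such a tree can be learned by building the Chow–Liu tree of the observed variables and then grouping nodes locally. Their method rests on information distances, which are finite only if every edge matrix is nonsingular. It also represents each hidden node by one observed *surrogate*, so its sample bound assumes that the hidden nodes have constant depth.

Some restriction is unavoidable, since four-state models can encode parity with noise (Mossel and Roch, 2006). This leaves open whether hard models fill whole regions of the parameter space or only a thin subset of it.

The difficulty lies in deep trees. Let each node of a complete binary tree hold two bits. Its left child is a random pair whose XOR is the first bit, and its right child is a random pair whose XOR is the second. Join the roots of two such trees by an edge that forces them to have the same XOR, and perturb all parameters by $m^{-2}$. The two halves remain strongly dependent, because the XORs of their leaves almost always agree. However, two consecutive downward transitions had a product of rank one, and they now contract total variation by a factor $O(1/m)$. Any fixed number of leaves in one half is therefore within $m^{-\Omega(\log m)}$ of being independent of the other half. The perturbation makes all information distances finite, but neither they nor any fixed-order moments reveal the middle edge from polynomially many samples.

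This paper makes three contributions.

1. Randomly perturbed latent trees of any shape, depth and rank can be learned in polynomial time (Theorem 1).
2. With equal alphabets, the tree is recovered exactly whenever the two sides of every edge have inverse-polynomial dependence (Theorem 2).
3. Lower bounds on the determinants do not give such a result, even when the tree is known (Theorem 9).

Our algorithm, *block grouping* (BG), merges groups of observed variables for as long as two of them are dependent. For each group it keeps a short list of candidate subtrees, and for each candidate it learns a *summary*, which takes the place of a surrogate.

The main obstacle is circularity. New summaries are computed by testing against old ones. If the old ones had to be more accurate than the new, the required precision would grow at every merge. We show that the old summaries only need to be in general position relative to the nearby parameters. This is not automatic, because they are learned from data generated by those parameters. We arrange it by relearning them through a procedure that is insensitive to the low-order digits of the parameters.

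### 1.1 Related Work

Fully observed trees are learned by the algorithm of Chow and Liu (1968). Cryan et al. (2002) learn all two-state latent trees in polynomial time, and Choo et al. (2023) give better bounds for Ising models. For more states, Mossel and Roch (2006) give a polynomial-time algorithm when the determinants are at least a constant and not too close to one. For hidden Markov models they need only inverse-polynomial determinants. Theorem 9 shows that this difference between chains and general trees is necessary. The spectral method of Anandkumar et al. (2011) requires full rank and depends on singular values of pairwise moments.

Estimates of hidden states are used for deep reconstruction by Daskalakis et al. (2006) and Mossel et al. (2013) in the Kesten–Stigum regime. Layerwise learning of particular hierarchical models is studied by Mossel (2016) and Ren et al. (2026). Koehler and Mossel (2022) show that information at the root can be invisible to low-degree statistics, as in the example above.

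Smoothed analysis is due to Spielman and Teng (2004), and we use the bounded-density form of Beier and Vöcking (2006). Allman et al. (2009) prove generic identifiability for many latent models. The closest smoothed result is that of Bhaskara et al. (2019). They learn overcomplete hidden Markov models with perturbed emissions and sparse, well-conditioned transitions. There the graph is known, and every hidden node has an observed neighbor.

Several of our tools have precedents. Rank tests for splits appear in Eriksson (2005). Belkin and Sinha (2010) use quantifier elimination to turn exact identifiability into polynomial bounds. Conditional sampling oracles are used to learn hidden Markov models by Mahajan et al. (2023) and Liu and Moitra (2025), whereas we simulate such an oracle from ordinary samples. Our stability argument adapts ideas from adaptive data analysis (Dwork et al., 2015) and replicable learning (Impagliazzo et al., 2022).

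### 1.2 Paper Organization

Section 2 defines the model and states the main results. Section 3 establishes the local properties that a perturbation provides. Section 4 presents BG assuming that certain oracles are available, and Section 5 implements them from samples. Section 6 gives the hardness result, and Section 7 concludes. The proofs are in the Appendix.

## 2. Latent Tree Graphical Models

### 2.1 Mathematical Notation

Let $T$ be a tree whose $m\ge3$ leaves $V$ are observed and whose other nodes are hidden and have degree three. The variable $X_v$ at node $v$ has an alphabet $\mathcal X_v$ with $2\le|\mathcal X_v|\le K$. The bound $K$ is fixed throughout. Each edge $e=(u,v)$ carries a *potential* $\psi_e\in[0,1]^{\mathcal X_u\times\mathcal X_v}$, and
$$p(x)\propto\prod_{e=(u,v)}\psi_e(x_u,x_v).$$
We write $\theta$ for the vector of all entries of the potentials, and $p_U$ for the law of $X_U$.

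For $U\subseteq V$, let $T|U$ be the subtree spanned by $U$, with nodes of degree two suppressed. A *clade of $U$* is the set of leaves on one side of an edge of $T|U$. There are at most $4m$ clades. A *statistic* is a function with finitely many values. Total variation distance, entropy and mutual information are denoted by $\mathrm{TV}$, $H$ and $I$.

### 2.2 Smoothed Models

A random model is *$\sigma$-smooth* if the entries of $\theta$ are independent and have densities bounded by $1/\sigma$. The tree, the alphabets and the densities are arbitrary. For example, each entry may be uniform on an adversarially chosen interval of length $\sigma$.

Every latent tree model can be written in the form of Section 2.1. We attach a leaf copy to each observed internal node, split high-degree nodes with identity edges, and sum out hidden nodes of degree below three. If transition matrices are used as potentials, changing each entry by at most $\sigma$ changes $p$ by $O(m\sigma)$ in total variation. Our results thus apply to arbitrarily small inverse-polynomial perturbations of every latent tree model. Note that the added edges are perturbed too.

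### 2.3 Main Results

Probabilities below are over $\theta$, the samples and the coins of the algorithm.

**Theorem 1 (Learning Smoothed Latent Trees).** *For every $K$ there are a constant $C$ and an algorithm with the following property. Given $\sigma,\varepsilon,\delta\in(0,1)$ and samples of $X_V$ from any $\sigma$-smooth model, it runs in time $(m/(\sigma\varepsilon\delta))^C$. With probability at least $1-\delta$, it outputs a latent forest model $q$ with $\mathrm{TV}(p_V,q_V)\le\varepsilon$.*

The hidden alphabets of $q$ have polynomial size, so sampling and inference in $q$ take polynomial time.

Define the *dependence* of two variables by
$$\operatorname{dep}(Y;Z)=\mathrm{TV}(p_{YZ},\,p_Y\times p_Z),$$
and let $\kappa_*$ be the minimum of $\operatorname{dep}(X_A;X_{V\setminus A})$ over the clades $A$ of $V$.

**Theorem 2 (Exact Structure Recovery).** *Suppose that all alphabets have size $K$. Given also $\kappa\in(0,1)$, the algorithm outputs a tree $\widehat T$ in time $(m/(\sigma\kappa\delta))^C$, and $\Pr(\kappa_*\ge\kappa\text{ and }\widehat T\ne T)\le\delta$.*

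A polynomial dependence on $1/\kappa_*$ cannot be avoided. The law $p_V$ is within $\kappa_*$ of a product across some edge, and for $m\ge5$ that product is also a model on other trees. Telling the two laws apart takes $\Omega(1/\kappa_*)$ samples.

### 2.4 Conventions

Let $M=\lceil M_0m/(\sigma\varepsilon\delta)\rceil$ for a large constant $M_0=M_0(K)$. Let $\Theta$ be the set of parameters whose entries all lie in $[1/M,1]$. Then $\Pr(\theta\notin\Theta)\le2mK^2/(\sigma M)\le\delta/2$. From now on, all failure events are intersected with $\{\theta\in\Theta\}$.

On $\Theta$, any two entries of a belief propagation message have ratio at most $M$. Also, moving from $\theta$ to $\theta'$ changes the log-weight of a configuration by at most $2mM\|\theta-\theta'\|_\infty$. Hence
$$p(X_v=a)\ge M^{-4},\qquad \mathrm{TV}(p_\theta,p_{\theta'})\le M^3\|\theta-\theta'\|_\infty. \tag{1}$$

We write $x\ll y$ when $x\le y^C$ for a sufficiently large constant $C=C(K)$. The algorithm uses parameters
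$$1/M\gg\tau\gg\rho\gg\gamma_0\gg\xi\gg\gamma_1\gg\eta_1 .$$
They are chosen from left to right, and each is a fixed power of $1/M$.

## 3. Local Properties of Smoothed Models

### 3.1 Measures of Dependence and Rank

Dependence obeys the data processing inequality and is 3-Lipschitz in total variation. To measure rank, put $k=K+1$ and
$$\Delta(Y;Z)=\frac1{k!}\sum_{y_1,\dots,y_k}\ \sum_{z_1,\dots,z_k}\bigl|\det[p(y_i,z_j)]_{i,j}\bigr| .$$
This vanishes exactly when the joint probability matrix has rank at most $K$. In particular, it vanishes between a clade and its complement.

By multilinearity, $\Delta$ does not increase when $Y$ and $Z$ are replaced by functions of themselves, and it is $2k$-Lipschitz in total variation. Symmetrizing over the order of the $z_j$ gives
$$\Delta(Y;Z)=\mathbb E\,\frac{|\det[p(y_i,z_j)]|}{\operatorname{per}[p(y_i,z_j)]}, \tag{2}$$
where the $(y_i,z_i)$ are $k$ independent samples and $\operatorname{per}$ is the permanent. The ratio lies in $[0,1]$.

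### 3.2 Windows

A *window* is a bounded set of hidden nodes, called *centers*, together with some statistics, called *probes*. The edges that touch a center are *free*. The components left after deleting the centers are *pieces*. A piece $J$ is *pendant* if only one free edge touches it, and then $b(J)$ denotes the end of that edge in $J$. Two centers are *linked* if they are adjacent, or are the only centers touching some piece.

A probe $\phi_J$ is a statistic of the variables in a pendant piece $J$, with at most $K$ values. It may depend on the potentials that are not free.

The joint law of the probes and the ends of the free edges is proportional to
$$\prod_{e\text{ free}}\psi_e\ \prod_J\Phi_J .$$
Here the *table* $\Phi_J$ is obtained by summing out the other variables of $J$ and normalizing to total mass one. It does not depend on the free potentials. The incidence pattern and the alphabets form the *shape* of the window. For a given shape we let the tables range over their simplices. The one exception is a piece that is a single leaf probed by its own value, whose table is fixed at a multiple of the identity.

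Any statistic $F$ of a pendant piece has a useful *binary version*. Let
$$s(F)=\max_{a,a',E}\bigl|p(F\in E\mid X_{b(J)}=a)-p(F\in E\mid X_{b(J)}=a')\bigr|,$$
and let $\phi$ be the indicator of a maximizing event. This choice uses only the potentials inside $J$. If $G$ is any statistic of variables outside $J$, then (1) gives
$$\operatorname{dep}(\phi;X_{b(J)})\ge M^{-4}s(F)\ge M^{-4}\operatorname{dep}(F;G). \tag{3}$$

We use three kinds of windows, each with two quantities $f$ and $g$. Let $g_0$ be the minimum of $\operatorname{dep}(\phi_J;X_{b(J)})$ over the probes and of $\operatorname{dep}(X_u;X_w)$ over the links specified below.

1. A *pair window* has one center and binary probes $\phi,\phi'$ on two of its pieces. Put $f=\operatorname{dep}(\phi;\phi')$ and $g=g_0$.

2. A *rank window* consists of $K$ disjoint *crossings*. Crossing $j$ is either one center with two probed pieces, or two linked centers with one probed piece each. Its probes $\phi_j,\phi'_j$ are binary. Put $f=\Delta((\phi_j)_j;(\phi_j')_j)$ and $g=g_0$.

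3. A *view window* has a root center $v$ at depth $0$ and a height $h\in\{K,K+1\}$. Each center has depth less than $h$ and has two children, each a linked center or a probed piece. Some probed pieces, including all those at depth less than $h$, are marked *exact*. Let $\mathbf T$ be the tuple of probes. Obtain $\mathbf F$ from $\mathbf T$ by replacing $\phi_J$ with $X_{b(J)}$ for each piece that is not exact. For $\nu\in[-1,1]^{\mathcal X_v}$, put
$$f=\Bigl\|\sum_a\nu(a)\,p(\mathbf T\mid X_v=a)\Bigr\|_1,\qquad g=\min\Bigl\{g_0,\ \Bigl\|\sum_a\nu(a)\,p(\mathbf F\mid X_v=a)\Bigr\|_1\Bigr\}.$$

**Lemma 3 (Generic Windows).** *Fix one of these shapes and any tables. For almost all positive free potentials, $f=0$ implies $g=0$, simultaneously for all $\nu$.*

For a view window, the lemma says that boundedly many weak probes detect everything that the whole subtree below $v$ can detect. This holds even when the links have low rank.

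We need a quantitative version that also covers windows chosen by an algorithm. Call a window *$t$-good* if $g\ge t$ implies $f>t^{C_0}$ for all $\nu$. The constant $C_0=C_0(K)$ is supplied by the next lemma.

**Lemma 4 (Stably Chosen Windows Are Good).** *Let $\Lambda\ge M^2$ be an integer. Consider a random list of at most $\Lambda$ windows whose law $\mu_\theta$ given $\theta$ satisfies*
$$\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le\Lambda\|\theta-\theta'\|_\infty\qquad(\theta,\theta'\in\Theta).$$
*If $t\ll1/\Lambda$, then all windows in the list are $t$-good, except with probability $2/\Lambda$.*

## 4. Block Grouping Given Oracles

In this section we assume three oracles. For $A\subseteq U$ we write $B=U\setminus A$.

- The *merge coin* of disjoint sets $S,S'$ lands heads with probability $\operatorname{dep}(X_S;X_{S'})/\tau-1$, clipped to $[0,1]$.
- The *discard coin* of a split $\{A,B\}$ lands heads with probability $\min\{1,\Delta(X_A;X_B)/\rho\}$.
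- A *conditional pair* $(X_A,X_A')$ consists of two independent draws of $X_A$ given one random value of $X_B$.

The laws of the answers are Lipschitz in $\theta$. This is the reason for using coins in place of hard thresholds.

### 4.1 Summaries

A *list for $U$* is a family $\mathcal L$ of subsets of $U$ that is closed under complements and contains $\emptyset$, $U$ and every clade. The *loss* of a statistic $Z$ of $X_A$ is
$$\lambda_A(Z)=I(X_A;X_B\mid Z).$$

We compress statistics by clustering their values under a distance $d(z,z')$. For a clade $A$, let $v$ be the end of its edge in $T|U$ on the side of $B$, and let $\nu_z$ be the law of $X_v$ given $Z=z$. The distance is *$(\gamma,\eta)$-faithful* if, for every clade $A$ and every statistic $Z$ of $X_A$:

- **(a)** $d(z,z')\le M^2\|\nu_z-\nu_{z'}\|_1$.
- **(b)** If $d(z,z')\le3\eta$, then $\mathrm{TV}(p(X_B\mid z),p(X_B\mid z'))\le\gamma$.

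Nothing is required for sets that are not clades. Assume $\eta\le\gamma\ll1/M$, and set $N=\lceil(1+KM^2/\eta)^K\rceil+1$.

**Compress** takes a statistic $Z$ with at most $N^3$ values.

1. Estimate each $p(z)$ within $\gamma/N^3$. Put all values with estimate below $2\gamma/N^3$ into one class.
2. Estimate the distances between the remaining values within $\eta$.
3. Scan these values. Assign each to an earlier representative at estimated distance at most $2\eta$, if there is one. Otherwise make it a representative.
4. Return the class of $Z$, or a constant if there are more than $N$ classes.

**Summarize** treats the nonempty proper subsets $A\in\mathcal L$ in order of size. It sets $Y_{\{i\}}=X_i$. For larger $A$ it starts with a constant $Y_A$. Then, for each partition of $A$ into two nonempty members $A_1,A_2$ of $\mathcal L$, it updates
$$Y_A\leftarrow\mathsf{Compress}(Y_A,Y_{A_1},Y_{A_2}).$$
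The summaries are stored together as one circuit of lookup tables.

Every estimate uses fresh samples. By Hoeffding's inequality, polynomially many samples make all estimates in a procedure accurate, except with probability $\gamma$.

**Lemma 5 (Accuracy of Summaries).** *Suppose that $d$ is $(\gamma,\eta)$-faithful and the estimates are accurate. For every clade $A$, each call to Compress raises the loss by at most $4\sqrt\gamma$, and $\lambda_A(Y_A)\le4m|\mathcal L|\sqrt\gamma$.*

Conditional pairs provide a faithful distance. Put $r_z(x_B)=p(x_B\mid z)/p(x_B)$ and
$$d_0(z,z')=\|r_z-r_{z'}\|_{L^2(p_B)}.$$
It can be estimated because
$$\Pr\bigl(Z(X_A)=z,\ Z(X_A')=z'\bigr)=p(z)p(z')\langle r_z,r_{z'}\rangle.$$
Property (a) follows from (1) and the identity $r_z=\mathbb E[\nu_z(X_v)/p(X_v)\mid X_B]$. Property (b) holds with $\eta=\gamma/2$, since the total variation distance is at most $d_0/2$.

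### 4.2 The Algorithm

BG maintains a partition of $V$ into *blocks*. Each block $S$ has a list $\mathcal L(S)$. Let $L=M^{4K}$.

1. Start with singleton blocks and the lists $\{\emptyset,\{i\}\}$.
2. Go through the pairs of blocks in a fixed order and toss their merge coins. If all land tails, stop. Otherwise merge the first pair $S,S'$ that lands heads into a block $U$.
3. Form $\mathcal L^+=\{A\cup A':A\in\mathcal L(S),\ A'\in\mathcal L(S')\}$.
4. Toss the discard coin of each complementary pair in $\mathcal L^+$. Let $\mathcal L(U)$ consist of the pairs that land tails. Abort if $|\mathcal L(U)|>L$.
5. Run Summarize on $\mathcal L(U)$ with $d_0$ and $(\gamma,\eta)=(\gamma_0,\gamma_0/2)$. Return to Step 2.

A clade of $U$ meets $S$ in a clade of $S$, in $\emptyset$, or in $S$, and the same holds for $S'$. Clades are never discarded. Hence $\mathcal L^+$ and $\mathcal L(U)$ are lists for $U$.

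Call a set *live* if the two parts of each of its bipartitions have dependence at least $\tau$. Suppose that $S$ and $S'$ are live and have dependence at least $\tau$. A bipartition of $S\cup S'$ divides $S$, divides $S'$, or separates them, so $S\cup S'$ is live. Thus every block is live.

**Theorem 6 (Correctness of BG).** *Except with probability $O(M^{-2})$, BG does not abort and the following hold.*

*(i) For every block $S$ and every clade $A$ of $S$, we have $\operatorname{dep}(Y_A;X_{S\setminus A})\ge\tau/2$.*

*(ii) The law $p_V$ is within $2M^{-2}$ of the product of its marginals on the final blocks.*

## 5. Sample-Based Block Grouping

### 5.1 Fitting the Union of Two Blocks

Consider two blocks $S,S'$ with union $U$, and form $\mathcal L^+$ as in Step 3. The *pool* consists of the variables $X_i$, $i\in U$, and the summaries of $S$ and $S'$ from Step 5. A *test for $A$* is a tuple of at most $2^{K+1}$ members of the pool whose underlying sets avoid $A$. Define
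$$d_1(z,z')=\max_{\text{tests }G\text{ for }A}\mathrm{TV}\bigl(p(G\mid z),p(G\mid z')\bigr).$$
There are polynomially many tests, each with polynomially many values. So $d_1$ can be estimated from ordinary samples.

**Lemma 7 (Coarse Summaries Give Fine Tests).** *Except with probability $O(M^{-2})$, the distance $d_1$ is $(\gamma_1,\eta_1)$-faithful for every pair $S,S'$ that BG examines and that has dependence at least $\tau$.*

The pool was computed at accuracy $\gamma_0$, yet it supports the much finer accuracy $\gamma_1$. This is what stops errors from compounding over successive merges.

The procedure **Fit** uses $d_1$ and $(\gamma_1,\eta_1)$ throughout.

1. Run Summarize on $\mathcal L^+$, and call the results $Y_A^*$.
2. For singletons, set $Z_{\{i\}}=X_i$ and $c_{\{i\}}=0$.
3. Treat the larger proper subsets $A\in\mathcal L^+$ in order of size. Each partition of $A$ into sets $A_1,A_2$ that have already received a statistic gives a candidate
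$$Z=\mathsf{Compress}(Z_{A_1},Z_{A_2}),\qquad c=c_{A_1}+c_{A_2}+H(Z_{A_1},Z_{A_2}\mid Z).$$
Estimate $c+H(Z\mid Y_B^*)$ within $\sqrt{\gamma_1}$. Keep the candidate with the smallest estimate, if there is any, as $(Z_A,c_A)$.
4. Treat $U$ in the same way, with $Z$ and $Y^*_\emptyset$ constant.
5. The chosen partitions form a binary tree below $U$. Return the model $q$ that generates $(Z_{A_1},Z_{A_2})$ from $Z_A$ down this tree, using empirical conditional laws.

**Lemma 8 (Correctness of Fit).** *Fit runs in time polynomial in $M$. If $d_1$ is $(\gamma_1,\eta_1)$-faithful, then $\mathrm{TV}(p_U,q_U)\le\xi$, except with probability $\xi$.*

### 5.2 Simulating the Oracles

The sample-based algorithm follows BG. Before each merge coin, it calls Fit to obtain a model $q$ for $S\cup S'$. It then answers the oracle calls as follows.

- *Merge coin.* Let $E=\{x:q_U(x)>q_S(x_S)q_{S'}(x_{S'})\}$. Estimate $p_U(E)-(p_S\times p_{S'})(E)$ within $\xi$ from fresh samples, and use this in place of the dependence.
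- *Discard coin.* Estimate $\Delta$ under $q$ within $\xi$, using (2).
- *Conditional pair.* Sample from $q$ by belief propagation.

The output is the product of the models fitted to the final blocks, with empirical marginals for singletons.

The fine statistics $Y_A^*$ and $Z_A$ never enter a pool. They affect later steps only through the simulated oracle answers. Theorems 1 and 2 follow by coupling this algorithm with BG, as shown in Appendices A.7 and A.8.

## 6. Nonsingularity Is Not Enough

When the alphabets are equal, a perturbation makes every edge determinant at least inverse-polynomial with high probability. The next result shows that this property does not account for Theorem 1. It also shows that the constant lower bound on determinants in Mossel and Roch (2006, Theorem 1) cannot be weakened unless noisy parity is easy.

**Theorem 9 (Hardness of Nonsingular Trees).** *Let $\beta(m)\to0$ be computable in polynomial time. Consider four-state models with uniform marginals in which every transition matrix $P$ satisfies $\beta(m)\le|\det P|\le1/2$. Suppose that an algorithm, given the tree and samples, runs in time $\mathrm{poly}(m,1/\varepsilon)$ and with probability $2/3$ outputs an efficient evaluator of a distribution within $\varepsilon$ of $p_V$. Then parity with any fixed noise rate $\alpha<1/2$ can be learned in polynomial time under the uniform distribution.*

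## 7. Conclusion

For bounded alphabets, almost every model in every inverse-polynomial box of parameters can be learned in polynomial time. Neither depth nor rank is an obstacle, and the structure can be recovered where pairwise distances are too large to estimate. The hard instances persist under nonsingularity but not under random perturbation.

The result has three limitations. The exponent $C(K)$ comes from quantifier elimination, and we have not estimated it, so we make no claim of practical efficiency. The output has larger hidden alphabets than the true model. Finally, high-degree nodes are handled by perturbing a degree-three representation. It would be interesting to remove any of these.

## Appendix A. Proofs

### A.1 Proof of Lemma 3: Generic Windows

If the table of a probed piece or of a specified link has rank one, then $g_0=0$ identically. So assume that all these tables have rank at least two.

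The *matrix of a link* is a free potential $\psi$ when the centers are adjacent, and $\psi\Phi_J\psi'$ otherwise. Here $\Phi_J$ is read as a diagonal matrix if both free edges meet $J$ at the same node. The generic rank of a link matrix is at least two.

We repeatedly use the following fact. If a matrix with polynomial entries has rank $r$ at one real point, then it has rank at least $r$ almost everywhere.

*Pair and rank windows.* Consider a crossing with probe tables $\Phi,\Phi'$. Let $R$ be its link matrix, or the identity if it has one center. The path between its probes contributes the $2\times2$ matrix $(\psi\Phi)^{\mathsf T}R\,(\psi'\Phi')$. Both tables have full column rank, so $\psi\Phi$ and $\psi'\Phi'$ can be made arbitrary. Choose them to select a nonsingular $2\times2$ submatrix of $R$.

Set every free potential outside these paths to the all-ones matrix. The unnormalized joint matrix of the probes is then a positive multiple of the Kronecker product of the path matrices. Its rank is $2$ for a pair window and $2^K>K$ for a rank window. Hence $f>0$ almost everywhere.

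*View windows.* For a center $u$, each value of the probes below $u$ gives a vector in $\mathbb R^{\mathcal X_u}$. Its entry $a$ is the total weight of that value below $u$ when $X_u=a$. Let $\mathcal T_u$ be the span of these vectors. Define $\mathcal F_u$ in the same way from $\mathbf F$. For a probed piece $J$, define both spaces at $b(J)$.

We have $\mathcal T_u\subseteq\mathcal F_u$. Call $u$ *saturated* if equality holds. We prove the following claim upward, choosing the free potentials generically at each step.

> At depth $j$ we have $\dim\mathcal T_u\ge2$, and either $u$ is saturated or $\dim\mathcal T_u\ge h-j+2$.

The claim holds for the probed pieces, since exact pieces are saturated and the others have depth $h$.

Let $u$ be a center of depth $j$. Let $R_i$ be the link matrix or potential that joins it to its child $c_i$, for $i=1,2$. Put $W_i=R_i\mathcal T_{c_i}$. Then $\mathcal T_u$ is the span of the entrywise products of vectors from $W_1$ and $W_2$. The same recursion holds for $\mathcal F_u$.

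The rightmost factor of $R_i$ is free. So, generically,
$$\dim W_i=\min\{\dim\mathcal T_{c_i},\operatorname{rank}R_i\}\ge2.$$
If this equals $\operatorname{rank}R_i$, or if $c_i$ is saturated, then $W_i=R_i\mathcal F_{c_i}$. Otherwise $\dim W_i\ge h-j+1$. If $W_i=R_i\mathcal F_{c_i}$ for both children, then $u$ is saturated.

The leftmost factors are also free. Multiplying them by invertible matrices moves $W_1$ and $W_2$ to any subspaces of the same dimensions. Let $r=\dim W_1$, and let $w$ be a vector with distinct entries. Take $W_1=\operatorname{span}(\mathbf 1,w,\dots,w^{r-1})$, with entrywise powers, and take $W_2$ to contain $\mathbf 1$ and $w$. By the Vandermonde determinant, generically
$$\dim\mathcal T_u\ge\min\{r+1,|\mathcal X_u|\}. \tag{4}$$
The same bound holds with $r=\dim W_2$. A space of dimension $|\mathcal X_u|$ is saturated, so the claim follows.

Since $h+2>K$, the root is saturated. Let $z(a)>0$ be the total weight below $v$ when $X_v=a$. If $f=0$, then the vector $(\nu(a)/z(a))_a$ is orthogonal to $\mathcal T_v=\mathcal F_v$. Hence $g=0$. ∎

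### A.2 Proof of Lemma 4: Stably Chosen Windows Are Good

We use three standard facts (Bochnak et al., 1998).

- Sets defined from semialgebraic sets by quantifiers are semialgebraic.
- In a semialgebraic family of subsets of the line, the number of components is bounded.
- A positive semialgebraic function of $t>0$ is at least a power of $t$ near zero.

*Step 1: one window.* Fix a shape with $D$ free entries. For positive free potentials, $f$ and $g$ are continuous semialgebraic functions of the potentials, the tables $\Phi$ and $\nu$. Define
$$\mathcal B(\Phi,t,y)=\{\psi\in[t,1]^D:\ g\ge t\text{ and }f\le y\text{ for some }\nu\}.$$
Let $y(t)$ be the least $y\in[0,1]$ for which some $\mathcal B(\Phi,t,y)$ contains an axis-parallel cube of side $t$. Put $y(t)=1$ if there is no such $y$. The minimum exists by compactness. It is positive because $\mathcal B(\Phi,t,0)$ is null by Lemma 3. The function $y(t)$ is semialgebraic and nondecreasing. So there is a constant $c$ with $y(t)>t^{c}$ for all $t\le1/2$.

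Put $\mathcal B_0=\mathcal B(\Phi,t,t^c)$, and for $i=1,\dots,D$ let
$$\mathcal B_i=\{\psi:\psi+[0,t]e_i\subseteq\mathcal B_{i-1}\},$$
where $e_i$ is the $i$th coordinate vector. Then $\mathcal B_D$ is empty. Each line parallel to $e_i$ meets $\mathcal B_{i-1}$ in boundedly many intervals, and each interval loses length at most $t$ in passing to $\mathcal B_i$. Hence $\operatorname{vol}\mathcal B_0\le c't$ for a constant $c'\ge1$.

Apply this with $t/c'$ in place of $t$. We obtain a constant $C_0$ such that
$$\operatorname{vol}\mathcal B(\Phi,t,t^{C_0})\le t\qquad\text{for all }\Phi\text{ and }t\le1/2. \tag{5}$$
There are finitely many shapes, so one $C_0$ serves for all of them. From now on, $D$ and $r$ bound their numbers of free entries and centers.

*Step 2: a stable list.* Round each entry of $\theta$ up to a multiple of $\Lambda^{-2}$, obtaining $\theta^\circ$. For each grid point $\theta'\in\Theta$, draw a list $\omega(\theta')$ from $\mu_{\theta'}$, independently of $\theta$. Replacing the given list by $\omega(\theta^\circ)$ changes the failure probability by at most $1/\Lambda$.

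Fix a set of centers, for which there are at most $m^r$ choices. Condition on all the lists $\omega(\theta')$ and on the potentials that are not free. As the free potentials vary, $\theta^\circ$ takes at most $\Lambda^{2D}$ values. So at most $\Lambda^{2D+1}$ windows with these centers can occur, and their tables are now fixed. The free potentials have joint density at most $M^D$.

By (5), the total failure probability for $\omega(\theta^\circ)$ is at most $m^rM^D\Lambda^{2D+1}t\le1/\Lambda$. ∎

The proof applies unchanged to any further finite set of shapes, with continuous semialgebraic $f$ and $g$, that satisfies the conclusion of Lemma 3.

### A.3 Proof of Lemma 5: Accuracy of Summaries

Any two representatives have $d>\eta$. By (a), their vectors $\nu_z$ lie in different cells of a grid of side $\eta/(KM^2)$. So there are at most $N$ classes.

Let $Y$ be the class of $Z$. The class formed in Step 1 has probability at most $3\gamma$. For $z$ in any other class $y$, property (b) gives $\mathrm{TV}(p(X_B\mid z),p(X_B\mid y))\le2\gamma$.

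By coupling and Fano's inequality, two laws on at most $K^m$ points at distance $t$ have entropies within $tm\log K+2\sqrt t$. Therefore
$$\lambda_A(Y)-\lambda_A(Z)=H(X_B\mid Y)-H(X_B\mid Z)\le5\gamma m\log K+2\sqrt{2\gamma}\le4\sqrt\gamma.$$

A clade $A$ with at least two leaves is the union of two disjoint clades $A_1,A_2$. Write $Y_i=Y_{A_i}$. The chain rule gives
$$\begin{aligned}\lambda_A(Y_1,Y_2)&=I(X_{A_1};X_B\mid Y_1,Y_2)+I(X_{A_2};X_B\mid X_{A_1},Y_2)\\&\le\lambda_{A_1}(Y_1)+\lambda_{A_2}(Y_2).\end{aligned}$$
Refining a statistic does not raise its loss, and there are at most $|\mathcal L|$ updates. Hence
$$\lambda_A(Y_A)\le\lambda_{A_1}(Y_1)+\lambda_{A_2}(Y_2)+4|\mathcal L|\sqrt\gamma.$$
Induction gives $\lambda_A(Y_A)\le4(|A|-1)|\mathcal L|\sqrt\gamma$. ∎

### A.4 Proof of Theorem 6: Correctness of BG

*Counting splits.* Let $U$ be a block. Let $A$ be a nonempty proper subset that is not a clade, and color the leaves by membership in $A$.

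Two overlapping clades are nested or cover $U$. So the maximal monochromatic clades partition $U$. Contract each of them to a leaf, obtaining a tree $T'$. It has at least four leaves: with two, $A$ would be a clade, and with three, maximality would fail.

Call an internal node of $T'$ a *cherry* if it has two leaf neighbors. By maximality, these have opposite colors. The nodes with exactly one leaf neighbor form paths, which we call *chains*. A *change* is a pair of adjacent chain nodes whose leaves have opposite colors.

Each cherry and each change gives a crossing. Its probes are the binary versions of $X_D$ for its two clades $D$. If there are $K$ cherries or $2K$ changes, we can select $K$ disjoint crossings. This gives a rank window with all $\phi_j$ inside $A$ and all $\phi'_j$ inside $U\setminus A$.

Otherwise there are fewer than $K$ cherries, $2K$ changes and $2K$ chains. The cherries span the internal nodes of $T'$. So $A$ is determined by the cherries, the changes, and one bit for each cherry and each chain. There are at most $m^K(2m)^{2K}2^{3K}$ such sets. Together with the clades, $\emptyset$ and $U$, they number at most $L$.

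*BG does not abort.* Consider the sequence of blocks with aborting disabled. It is determined by at most $m^3$ merge coins, whose probabilities are $(3M^3/\tau)$-Lipschitz in $\theta$. Each block gives at most $(4m)^{2K}$ of the rank windows above.

By Lemma 4, all these windows are $t$-good for some $t\ll\tau$, except with probability $O(M^{-2})$. Blocks are live, so (3) and data processing give $g\ge\tau M^{-4}\ge t$. Hence
$$\Delta(X_A;X_{U\setminus A})\ge f>t^{C_0}\ge\rho$$
for every $A$ that has a rank window. Every such $A$ is discarded, and at most $L$ sets remain.

*Part (i).* Except with probability $m\gamma_0$, Lemma 5 gives $\lambda_A(Y_A)\le\tau^2/2$ in every block. By the triangle inequality and Pinsker's inequality,
$$\tau\le\operatorname{dep}(X_A;X_{S\setminus A})\le\operatorname{dep}(Y_A;X_{S\setminus A})+\sqrt{\lambda_A(Y_A)/2}.$$

*Part (ii).* Root $T$ at a leaf $r$. Working upward, we define a set $S_v$ of leaves below each node $v\ne r$, and its *strength*
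$$s_v=\max_{a,a'}\mathrm{TV}\bigl(p(X_{S_v}\mid X_v=a),\,p(X_{S_v}\mid X_v=a')\bigr).$$
Call $v$ *strong* if $s_v\ge M^{-4}$. For a leaf, put $S_v=\{v\}$. For a hidden node, let $S_v$ be the union of $S_c$ over its strong children $c$. Both $S_v$ and $s_v$ depend only on the potentials below $v$. Finally, let $S_r$ consist of $r$, together with the set of its child if that child is strong.

The set $S_r$ and the nonempty sets $S_v$ with $v$ not strong partition $V$. Each of the latter has dependence less than $M^{-4}$ with the leaves outside the subtree of $v$. Splitting them off from the bottom up shows that $p_V$ is within $mM^{-4}$ of the product of its marginals on these parts. For any coarser partition, the corresponding distance is at most $(m+1)mM^{-4}\le2M^{-2}$.

It remains to show that the final partition is coarser. At each hidden node with children $c,c'$, take the pair window probed by the binary versions of $X_{S_c}$ and $X_{S_{c'}}$. At the child of $r$, also pair the binary version of $X_r$ with each of these two probes.

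These windows are fixed in advance, and their probes use no free potential. By (3), we have $g\ge M^{-8}$ whenever the children involved are strong. Lemma 4 and $\tau\ll1/M$ then give $f\ge2\tau$ for all such windows, except with probability $O(M^{-2})$.

When BG stops, any two blocks have dependence below $2\tau$. By induction upward, each $S_v$ therefore lies in a single block, and so does $S_r$. ∎

### A.5 Proof of Lemma 7: Coarse Summaries Give Fine Tests

Let $A$ be a clade of $U=S\cup S'$, with $B$ and $v$ as in Section 4.1. Tests are functions of $X_B$, which is independent of $X_A$ given $X_v$. This gives (a). If $|B|=1$, then $X_B$ is itself a test, and (b) holds. Assume that $|B|\ge2$.

*The window.* Root the part of $T|U$ on the side of $B$ at $v$. Take as centers its hidden nodes of depth less than $h$. The set $D$ of leaves of $U$ in a piece below these centers is either a single leaf or a clade whose top node has depth $h$. At most one of $S,S'$ lies in $B$. So we can choose $h\in\{K,K+1\}$ such that no such $D$ with $|D|\ge2$ equals $S$ or $S'$.

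If $D=\{i\}$, probe the piece by $X_i$ and mark it exact. Otherwise $D$ divides one of the two blocks, say $S$. Then $D\cap S$ is a clade of $S$, and we probe the piece by the binary version of the summary $Y_{D\cap S}$.

This is a view window. Its tuple $\mathbf T$ is a function of a test for $A$. Moreover, $X_B$ is independent of $X_v$ given $\mathbf F$.

*Stability.* Given $T$, these windows are determined by the oracle answers that BG receives. BG makes at most $\gamma_0^{-O(1)}$ oracle calls. Replacing $p$ by a law at distance $t$ changes the law of a merge coin by at most $3t/\tau$, that of a discard coin by at most $2(K+1)t/\rho$, and that of a conditional pair by at most $3t$.

By (1), the list of all these windows satisfies Lemma 4 with $\Lambda=\gamma_0^{-O(1)}$. Since $\gamma_1\ll\gamma_0$, they are all $\gamma_1$-good, except with probability $O(M^{-2})$.

*Conclusion.* Assume this event and Theorem 6(i). If $\operatorname{dep}(X_S;X_{S'})\ge\tau$, then $U$ is live. By (3) and data processing, $g_0\ge\tau M^{-4}/2\ge\gamma_1$.

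Suppose that $\mathrm{TV}(p(X_B\mid z),p(X_B\mid z'))>\gamma_1$, and take $\nu=\nu_z-\nu_{z'}$. Data processing gives $g\ge\gamma_1$. Therefore
$$2d_1(z,z')\ge f>\gamma_1^{C_0}\ge6\eta_1 .$$
This proves (b). ∎

### A.6 Proof of Lemma 8: Correctness of Fit

The running time is polynomial because $|\mathcal L^+|\le L^2$. Assume that all estimates are accurate, and put $\lambda=4mL^2\sqrt{\gamma_1}$.

Define the *excess* of a candidate $(Z,c)$ for $A$ by
$$e(Z,c)=c-H(X_A\mid Z,X_B)=c+H(Z\mid X_B)-H(X_A\mid X_B).$$
Let $e_A$ be the excess of the chosen candidate. Singletons have excess zero.

Let $A$ be a clade, partitioned into clades $A_1,A_2$. Write $Z_i=Z_{A_i}$. The candidate from this partition has excess
$$c_{A_1}+c_{A_2}+I(Z_1,Z_2;X_B\mid Z)-H(X_A\mid Z_1,Z_2,X_B).$$
The mutual information is the loss added by Compress, so it is at most $4\sqrt{\gamma_1}$. Since conditioning reduces entropy,
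$$H(X_A\mid Z_1,Z_2,X_B)\ge H(X_{A_1}\mid Z_1,X_{U\setminus A_1})+H(X_{A_2}\mid Z_2,X_{U\setminus A_2}).$$
So this candidate has excess at most $e_{A_1}+e_{A_2}+4\sqrt{\gamma_1}$.

The set $B$ is also a clade. By Lemma 5, every candidate for $A$ satisfies
$$0\le H(Z\mid Y_B^*)-H(Z\mid X_B)\le I(X_A;X_B\mid Y_B^*)\le\lambda.$$
This includes the candidates built from sets that are not clades. The selection rule therefore gives
$$e_A\le e_{A_1}+e_{A_2}+6\sqrt{\gamma_1}+\lambda.$$
The same bound holds for $A=U$, split at any edge. Hence
$$c_U-H(X_U)=e_U\le m(6\sqrt{\gamma_1}+\lambda).$$

Let $q^*$ be the output model with exact conditional laws in place of empirical ones. Each $Z_A$ in the output tree is a function of its children. So $q^*_U(x)$ is the product of $p(z_{A_1},z_{A_2}\mid z_A)$ over that tree, evaluated at the values determined by $x$. It follows that $c_U=-\mathbb E\log q_U^*(X_U)$, and that $e_U$ is the Kullback–Leibler divergence $D(p_U\|q^*_U)$. Pinsker's inequality gives $\mathrm{TV}(p_U,q^*_U)\le\xi/2$.

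Under $q^*$, each pair $(Z_{A_1},Z_{A_2})$ has the same law as under $p$. Estimate each of these laws within $\xi/(4m)$ in total variation. Coupling from the root downward gives $\mathrm{TV}(q^*,q)\le\xi/2$. ∎

### A.7 Proof of Theorem 1: Learning Smoothed Latent Trees

Run BG and the sample-based algorithm on the same $\theta$. While their histories agree, couple each pair of answers maximally, conditionally on the entire past. The answer given to BG always has its oracle law, so Theorem 6 and Lemma 7 apply to its run.

Suppose that the histories agree when a pair $S,S'$ is examined. Write $d=\operatorname{dep}(X_S;X_{S'})$. Whatever Fit returns, $p_U(E)-(p_S\times p_{S'})(E)\le d$.

If $d<\tau$, then BG receives tails, and the simulated coin lands heads with probability $O(\xi/\tau)$.

Suppose instead that $d\ge\tau$ and that $d_1$ is faithful. This event is determined by $\theta$ and the history so far. By Lemma 8, $\mathrm{TV}(p_U,q_U)\le\xi$, except with probability $\xi$. The event $E$ attains the dependence under $q$, so
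$$d-6\xi\le p_U(E)-(p_S\times p_{S'})(E)\le d.$$
By the Lipschitz bounds in A.5, the merge coin, the discard coins and the conditional pairs for this pair of blocks each disagree with probability $O(\xi/\rho)$.

There are $\gamma_0^{-O(1)}$ oracle calls, and $\xi\ll\gamma_0$. Together with Lemma 7, this shows that the two runs agree and that all accepted fits are accurate, except with probability $O(M^{-2})$. By Theorem 6(ii), the output is then within $2M^{-2}+m\xi\le\varepsilon$ of $p_V$.

The total failure probability is at most $\delta/2+O(M^{-2})\le\delta$. Every step takes time polynomial in $M$. ∎

### A.8 Proof of Theorem 2: Exact Structure Recovery

Run the algorithm with $\varepsilon=\kappa$, and suppose that $\kappa_*\ge\kappa$. In the construction of A.4(ii), induction shows that $S_v$ contains all leaves below $v$ and that $s_v\ge\kappa_*\ge M^{-4}$. So the final partition has the single block $V$. We show that its list contains no nonempty proper subsets other than the clades, which determine $T$.

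Let $A$ be a nonempty proper subset that is not a clade. The tree $T'$ of A.4 has at least four leaves, so it has two cherries. Each carries one clade inside $A$ and one outside $A$.

Form a window whose centers are these two cherries and the hidden nodes in the top $K$ levels of the four clades. Within these clades, probe each single-leaf piece by its value, and each other piece by the binary version of its leaves. Let $f$ be the value of $\Delta$ between the probes inside $A$ and those outside. Let $g$ be the minimum of $\operatorname{dep}(\phi_J;X_{b(J)})$ over the probes.

We check the conclusion of Lemma 3 for these shapes. As before, we may assume that the probe tables have rank at least two. Inside the four clades, every child is joined to its parent by a single $K\times K$ potential, which is generically invertible.

In the notation of A.1, a leaf has $\dim\mathcal T=K$, and any other probed piece has dimension two. By (4), the dimension rises at each level until it reaches $K$. Each of the four clades thus contributes all of $\mathbb R^K$ at its cherry, so the two clades of a cherry have a joint matrix of rank $K$. Setting the third potential at each cherry to the all-ones matrix gives total rank $K^2>K$. Hence $f>0$ almost everywhere.

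There are at most $(4m)^4$ such windows, and they are fixed in advance. Since $V$ is live, $g\ge\tau M^{-4}$. Lemma 4 gives $\Delta(X_A;X_{V\setminus A})\ge\rho$ for all such $A$, except with probability $O(M^{-2})$. So BG discards them all. By A.7, the sample-based algorithm obtains the same list. ∎

### A.9 Proof of Theorem 9: Hardness of Nonsingular Trees

We modify the parity chain of Mossel and Roch (2006). States are pairs $(s,x)$ of bits. Let $\Pi_1$ resample $x$ uniformly, let $\Pi_2$ resample $s$, and let $\Pi_0$ resample both. Put
$$P_i=(1-b)\Pi_i+bI.$$
Then $\det P_1=\det P_2=b^2$ and $\det P_0=b^3$.

Let $a\in\{0,1\}^n$ be the unknown parity, and let $\ell=\lceil\log_2n\rceil$. Build the tree as follows.

1. Start from an observed leaf $u_0$ with a uniform state.
2. For $j=1,\dots,n+1$, join $u_{j-1}$ to $u_j$ by a path of $\ell$ edges with matrix $P_1$. For $j\le n$, compose the last edge with the permutation $(s,x)\mapsto(s\oplus a_jx,x)$. For $j=n+1$, compose it with a flip of $s$ that has probability $\alpha$. The node $u_{n+1}$ is an observed leaf.
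3. Join each of $u_1,\dots,u_n$ to an observed leaf by a path of $\ell$ edges with matrix $P_2$.
4. To each interior node of these paths, attach by one edge a complete binary tree of depth $\ell$. All the new edges have matrix $P_0$.

The tree does not depend on $a$, and it has $m=\mathrm{poly}(n)$ leaves. Choose $b\ge\beta(m)^{1/3}$ with $b>0$ and $b\to0$. All matrices are doubly stochastic, and for large $n$ their determinants satisfy the stated bounds.

Think of each edge as copying with probability $b$ and resampling otherwise. Except with probability $\mathrm{poly}(n)(2b)^\ell=n^{-\omega(1)}$, a resampling occurs on every path of Steps 2 and 3, and on every route from an attachment node to a leaf of its attached tree.

So $p_V$ is within $n^{-\omega(1)}$ of the following law. The leaf of $u_j$ shows a uniform bit $x_j$. The first bits of $u_0$ and $u_{n+1}$ are uniform, and their XOR is the noisy label of $x$. The remaining bits of these leaves are independent and uniform. The attached trees are independent of everything else and have a known law.

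A sample of this law can be generated from one noisy parity example. The assumed algorithm therefore returns an evaluator within $\varepsilon+o(1)$ of it, with probability $2/3-o(1)$.

Given $x$, generate the other coordinates and predict the label to which the evaluator gives more probability. This rule has error at most $\alpha+2\varepsilon+o(1)$ on the noisy label. It thus disagrees with the parity with probability at most $(2\varepsilon+o(1))/(1-2\alpha)$, which is below $1/8$ for a small constant $\varepsilon$. Comparing its predictions at a random $x$ and at $x$ with bit $j$ flipped, and taking a majority, recovers each $a_j$. ∎
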